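# Schmidt Ranks of the Ground States of Generic Unfrustrated Qudit Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain of $N$ qudits of dimension $d$, with a random projector of rank $r$ on each bond, has zero-energy ground states when $r\le d^2/4$. Movassagh, Farhi, Goldstone, Nagaj, Osborne and Shor conjectured that these are highly entangled for $d\le r\le d^2/4$. In the form given in Movassagh's thesis, the conjecture says that every ground state has exponentially large Schmidt rank.

We first show that for $d\le r\le(5d-9)/4$ some ground state is a product of clusters of at most four sites, so the conjecture is false there. We then prove the conjecture for $Cd\le r\le d^2/4$, where $C$ is a large absolute constant, and find the growth rate per site up to a constant factor. With probability one, the least Schmidt rank of a ground state at bond $k$ is $\left(\Theta(r/d)\right)^{\min(k,N-k)}$. The results hold with or without translational invariance. They concern exact Schmidt ranks, and no lower bound on the entropy is claimed.

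## 1. Motivation

Consider the open chain

$$H=\sum_{k=1}^{N-1}P_{k,k+1},$$

where each $P_{k,k+1}$ is a Haar-distributed real or complex projector of rank $r$ on $\mathbb C^d\otimes\mathbb C^d$. The joint distribution of the projectors is arbitrary. They may be independent, or all equal. A *ground state* is a nonzero vector $\psi$ annihilated by every term. We write $\chi_k(\psi)$ for its Schmidt rank between sites $k$ and $k+1$. This is the least bond dimension there of a Matrix Product State (MPS) equal to $\psi$.

Ground states exist for all $N$ when $r\le d^2/4$, and they include product states when $r<d$ [2]. For $d\le r\le d^2/4$, MPS algorithms were seen to converge slowly [2]. Conjecture 1 of [1, Chapter 5] asserts that in this range, with probability one, all ground states have exponentially large Schmidt rank. The difficulty is that a projector has fewer than $rd^2$ parameters, while the matrices of an MPS may have any size. A count of parameters does not exclude special large solutions.

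*Main results.*

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $d\le r\le d^2/4$. With probability one, for all $N$:*

*(a) every ground state satisfies $\chi_k\ge(cr/d)^{\min(k,N-k)}$ at every bond $k$;*

*(b) some ground state satisfies $\chi_k\le(4r/d)^{\min(k,N-k)}$ at every bond $k$.*

**Theorem 2.** *Let $d\le r\le(5d-9)/4$. For all $N$ and every choice of rank $r$ projectors, some ground state is a product of states on at most four consecutive sites. Its Schmidt ranks are at most $2d$.*

With $C=2/c$, the picture is as follows.

| Parameter range | Least entangled ground state |
|---|---|
| $r<d$ | product state [2] |
| $d\le r\le(5d-9)/4$ | bounded Schmidt rank |
| $Cd\le r\le d^2/4$ | Schmidt rank $(\Theta(r/d))^{\lfloor N/2\rfloor}$ at the middle |
| $r>d^2/4$ | long chains with independent terms are frustrated [2] |

Our constant $c$ is very small. Theorem 1(a) therefore has content only for large $d$, and the window between the second and third rows remains open.

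**Corollary 1.** *Let $Cd\le r\le d^2/4$ and let all the projectors be equal. With probability one, for each $\chi$ there is $e(\chi)>0$ such that, for large $N$, every normalized MPS of bond dimension $\chi$ has energy at least $e(\chi)N$.*

Comment: The translationally invariant random chain is gapped with positive probability whenever $r\le d^2/4$ [8, Theorem 2.12]. Hence there are gapped, frustration free, translationally invariant chains on which every MPS of fixed bond dimension has extensive energy.

*Previous work.* Movassagh [1] showed that *some* ground state has exponential Schmidt rank, using results of Cubitt, Montanaro and Winter [3]. He also derived a growth rate close to $r/d$ from an unproved recursion, $s_{n+1}\le ds_n-rs_{n-1}$, for the number of solutions kept at each site. The states of Theorem 2 violate this recursion, while Theorem 1 shows that the rate has the right order for $r\ge Cd$. Frustration free chains with a unique highly entangled ground state are known [4–7], but their terms are specially designed. In ring theory, Smoktunowicz [9] used many generic relations to construct Golod–Shafarevich algebras with no infinite-dimensional quotient of polynomial growth.

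The proof of Theorem 1(a) has three steps.

*Step 1.* A ground state of small Schmidt rank produces, at a single bond, a local solution that we call a bottleneck.

*Step 2.* If one projector has no bottleneck, then almost every projector has none, with a slightly worse parameter. The idea that one example should suffice is from [1].

*Step 3.* We construct the example from an error correcting code that keeps its distance when its symbols are replaced by matrices of any size.

Step 3 adapts several known ideas. These are expander codes [18], the use of extractors and expanders to build well-spread subspaces [19], rank bounds by scaling [16, 17], dimension expansion from unitary expansion [20], and distance amplification [21].

## 2. Set Up

### 2.1 Solutions of one bond

All vector spaces are complex and finite dimensional. Let $A=(A_i)$ be a tuple of linear maps $M\to M'$. For a subspace $X\subseteq M$ we write $AX=\sum_iA_iX$, and for a vector $u$ we write $A(u)=\sum_iu_iA_i$. Throughout, $\lambda\ge1$.

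**Definition 1.** The tuple $A$ is *$\lambda$-injective* if $\dim X\le\lambda\dim AX$ for all $X\subseteq M$. It is *$\lambda$-surjective* if $\operatorname{codim}AX\le\lambda\operatorname{codim}X$ for all $X\subseteq M$.

Passing to annihilators shows that $A$ is $\lambda$-surjective exactly when its transpose is $\lambda$-injective. Restricting $M$ preserves $\lambda$-injectivity, and taking a quotient of $M'$ preserves $\lambda$-surjectivity. Comparing $X$ with its subspaces gives:

$$\text{if }X\text{ maximizes }\lambda\dim X-\dim AX,\text{ then }A:X\to AX\text{ is }\lambda\text{-surjective.}\tag{2.1}$$

A projector $P$ determines the $r$-dimensional space $R$ of arrays $\beta_{ij}=\langle v|ij\rangle$, with $v$ in the range of $P$.

**Definition 2.** A *solution* of $R$ is a pair of $d$-tuples $A:M_0\to M_1$ and $B:M_1\to M_2$ with

$$\sum_{i,j}\beta_{ij}B_jA_i=0\qquad\text{for all }\beta\in R.$$

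It is a *$\lambda$-bottleneck* if $M_1\ne0$, $A$ is $\lambda$-surjective and $B$ is $\lambda$-injective.

We also need

$$\nu_\lambda(A)=\min_{X\subseteq M}\left(\operatorname{codim}X+\lambda\dim AX\right).$$

Thus $A$ is $\lambda$-injective exactly when $\nu_\lambda(A)=\dim M$. Restricting $A$ to a subspace of codimension $z$ lowers $\nu_\lambda$ by at most $z$. Dividing $M'$ by a subspace of dimension $z$ lowers it by at most $\lambda z$. The number $\nu=\nu_1$ is the *noncommutative rank*.

### 2.2 Tools

We use four published results.

**Fact A** [10]. The number $\nu(A)$ is the rank of $\sum_ix_iA_i$ over the free skew field. In particular, $\nu$ is invariant under transposition. A tuple with $\nu=m$ has an $m\times m$ submatrix, with the same rows and columns in each $A_i$, for which $\nu=m$.

**Fact B** [11, 12]. A tuple $G$ of $m\times m$ matrices has $\nu(G)=m$ if and only if the closure of $\{gGh: g,h\text{ invertible}\}$ contains a *doubly stochastic* tuple, one with $\sum_iG_iG_i^\dagger=\sum_iG_i^\dagger G_i=I$.

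**Fact C** [13, Corollary 5.4]. For integers $\ell\ge2$ and $0\le k\le\ell$ there is a quantum-proof $(k,1/\ell)$-strong extractor $\mathrm{Ext}(x,s)$. It has input length $\ell$, seed length $O(\log^3\ell)$ and output length $u$, where $k-O(\log\ell)\le u\le k$. (For small $k$, take $u=0$.)

We use it in the following form. Let $0\le F_x\le I$ be operators on $\mathbb C^m$, indexed by $x\in\{0,1\}^\ell$, with $W=\sum_x\operatorname{Tr}F_x\ge2^km$. The state $W^{-1}\sum_x|x\rangle\langle x|\otimes F_x$ is at most $2^{-k}I\otimes I/m$, so its conditional min-entropy is at least $k$. Hence

$$\mathbb E_s\sum_z\Big\|\sum_{\mathrm{Ext}(x,s)=z}F_x-2^{-u}\sum_xF_x\Big\|_1\le\frac{2W}{\ell}.\tag{2.2}$$

**Fact D** (classical and quantum Margulis expanders [14, Theorem 8.2], [15]). There is an absolute constant $\mu_0<1$ with the following properties. For every perfect square $n$ there are eight permutations of $[n]$ whose average has norm at most $\mu_0$ on functions of mean zero. For every odd $p$ there are eight unitaries on $\mathbb C^p$ such that the average of the maps $G\mapsto U^\dagger GU$ has norm at most $\mu_0$ on traceless matrices, in the Hilbert–Schmidt norm.

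We also need a version of the scaling of Barthe and Forster [16]. It is proved in the Appendix. Here $\operatorname{Tr}_p$ is the partial trace over $\mathbb C^p$.

**Lemma 1 (Scaling).** *Let $Y_e\subseteq M\otimes\mathbb C^p$ be finitely many subspaces with*

$$\sum_e\dim\left(Y_e\cap(Z\otimes\mathbb C^p)\right)\le\Delta\dim Z\qquad\text{for all }Z\subseteq M.$$

*For every $\Delta'>\Delta$ there is an inner product on $M$ for which the orthogonal projectors $\Pi_e$ onto $Y_e$ satisfy $\sum_e\operatorname{Tr}_p\Pi_e\le\Delta'I$.*

## 3. Constructing Ground States

### 3.1 Proof of Theorem 2

Extend the chain to all of $\mathbb Z$ with arbitrary rank $r$ projectors. Fix a site $k$ divisible by 5. For $v\in\mathbb C^d$, the maps

$$w\mapsto P_{k-1,k}(w\otimes v),\qquad w\mapsto P_{k,k+1}(v\otimes w)$$

are two $r\times d$ matrices that depend linearly on $v$. The pairs of $r\times d$ matrices that both have rank at most $d-2$ form an irreducible cone of codimension $4(r-d+2)\le d-1$. Its preimage in $\mathbb C^d$ contains $0$, so it has dimension at least one. Therefore there are $v_k\ne0$ and two-dimensional subspaces $S_{k\pm1}\subseteq\mathbb C^d$ with

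$$P_{k-1,k}(S_{k-1}\otimes v_k)=0,\qquad P_{k,k+1}(v_k\otimes S_{k+1})=0.$$

On the next four sites we seek a vector $\phi_k\in S_{k+1}\otimes\mathbb C^d\otimes\mathbb C^d\otimes S_{k+4}$. The first and third bonds of this cluster act on disjoint sites, and together they leave a space of dimension at least $(2d-r)^2$. The middle bond imposes at most $4r$ further conditions. Since

$$(2d-r)^2\ge\tfrac9{16}(d+3)^2>5d>4r,$$

some $\phi_k\ne0$ satisfies all three bonds. The product of all the $v_k\otimes\phi_k$ then satisfies every bond. If a cluster extends beyond $[1,N]$, contract its outside sites with basis vectors that give a nonzero result. ∎

### 3.2 Proof of Theorem 1(b)

If $r=d^2/4$, then $4r/d=d$ and any ground state will do. Otherwise put $h=\lfloor2r/d\rfloor+1$, so that $2r/d<h\le3r/d$. Either $h\le d/2$, or $d$ is odd and $h=(d+1)/2$. In both cases $h(d-h)\ge r$.

Following [2], we build spaces $L_k\subseteq L_{k-1}\otimes\mathbb C^d$ of ground states of the first $k$ sites, with $\dim L_k=h^k$. This is possible because the kernel of $P_{k,k+1}$ in $L_k\otimes\mathbb C^d$ has dimension at least $dh^k-rh^{k-1}\ge h^{k+1}$. Build $L'_k$ from the right end in the same way.

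Let $n=\lfloor N/2\rfloor$. The space $L_n\otimes\mathbb C^d\otimes L'_{N-n-1}$ has dimension $dh^{N-1}$. The bonds touching its middle site impose at most $2rh^{N-2}<dh^{N-1}$ conditions. So the space contains a ground state, and this state has $\chi_k\le h^{\min(k,N-k)}$. ∎

## 4. The Entanglement Bound

In this section we deduce Theorem 1(a) from the following example, which is constructed in Section 5.

**Theorem 3 (The Bottleneck Theorem).** *There is an absolute constant $C_0\ge1$ such that, for $1\le\lambda\le d$, some space $R_0\subseteq\mathbb C^d\otimes\mathbb C^d$ of dimension at most $C_0\lambda d$ has no $\lambda$-bottleneck.*

### 4.1 Slow growth forces decay

**Lemma 2 (Descent).** *Suppose $R$ has no $\lambda$-bottleneck. Let $(A,B)$ be a solution of $R$ in which $A$ is $\lambda$-surjective. Then $\lambda\dim BM_1\le\dim M_1$, and $B:M_1\to BM_1$ is $\lambda$-surjective.*

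*Proof.* Let $Y_0\subseteq M_1$ maximize $\dim Y-\lambda\dim BY$. Consider the induced solution

$$M_0\to M_1/Y_0\to M_2/BY_0.$$

Its first tuple is $\lambda$-surjective. Its second is $\lambda$-injective, by the choice of $Y_0$. It is not a bottleneck, so $Y_0=M_1$. Hence for every $Y\subseteq M_1$,

$$\lambda(\dim BM_1-\dim BY)\le\operatorname{codim}Y.$$

Taking $Y=0$ gives the first claim. The second follows because $\lambda\ge1$. ∎

### 4.2 From one example to generic interactions

**Lemma 3 (Genericity).** *If $2C_0\lambda d\le r\le d^2$, then with probability one $R$ has no $\lambda$-bottleneck.*

*Proof.* For $m\ge1$, let $\Omega_m$ be the set of $r$-dimensional spaces $R$ for which there is a tuple $G=(G_{ij})$ of $m\times m$ matrices such that:

1. $\sum_{i,j}\beta_{ij}G_{ij}=0$ for all $\beta\in R$;
2. the block matrix with $G_{ij}$ in block row $j$ and block column $i$ has rank at most $\lambda m$;
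3. $\nu(G)=m$.

Conditions 1 and 2 say that $G_{ij}=B_jA_i$ for a solution with $\dim M_1\le\lambda m$.

First, a space with a $\lambda$-bottleneck lies in some $\Omega_m$. Indeed, for every $X\subseteq M_0$,

$$\operatorname{codim}X+\dim BAX\ge\frac{\operatorname{codim}AX+\dim AX}{\lambda}=\frac{\dim M_1}{\lambda}.$$

So the tuple $(B_jA_i)$ has noncommutative rank $m\ge\dim M_1/\lambda>0$, and Fact A supplies $G$.

Second, $\Omega_m$ is not the whole Grassmannian. By Theorem 3, after adding constraints if necessary, some $r$-dimensional space $R_1$ has no $2\lambda$-bottleneck. Suppose $R_1\in\Omega_m$, with solution $(A,B)$. Let $X$ maximize $2\lambda\dim X-\dim AX$. Comparing $X$ with $M_0$ gives

$$2\lambda\operatorname{codim}X\le\dim M_1-\dim AX.$$

By Eq. (2.1) and Lemma 2, $2\lambda\dim BAX\le\dim AX$. Adding the two inequalities gives $2\lambda\nu(G)\le\dim M_1\le\lambda m$. This contradicts condition 3.

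Third, $\Omega_m$ is an algebraic subvariety. Condition 3 is Zariski open, so $\Omega_m$ is constructible by Chevalley's theorem. Conditions 1 and 2 are closed and invariant under $G\mapsto gGh$. By Fact B, we may therefore replace condition 3 by the requirement that $G$ be doubly stochastic. Such tuples form a compact set, so $\Omega_m$ is closed in the Euclidean topology. A constructible set with this property is Zariski closed.

A proper subvariety of the complex Grassmannian has Haar measure zero. It also meets the real Grassmannian in a null set, since the latter is Zariski dense and is a connected real-analytic manifold. A union over $m$ completes the proof. ∎

Comment: For $m=1$, the proof shows that a generic subspace of codimension $O(\lambda d)$ contains no nonzero vector of Schmidt rank at most $\lambda$. That case is known with the exact codimension [3]. What is needed here is that the same order of codimension works for all $m$ at once.

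### 4.3 Proof of Theorem 1(a) and Corollary 1

Put $c=1/(2C_0)$ and $\lambda=cr/d$. We may assume $\lambda\ge1$. By Lemma 3, with probability one no bond has a $\lambda$-bottleneck.

Let $\psi$ be a ground state. Let $M_k$ be the span of the vectors $(\langle i_1\cdots i_k|\otimes I)\psi$, so that $\dim M_k=\chi_k$ and $\chi_0=1$. Contraction with $\langle i|$ at site $k$ defines maps $\Gamma^{[k]}_i:M_{k-1}\to M_k$. Each pair $(\Gamma^{[k]},\Gamma^{[k+1]})$ is a solution for bond $k$.

Fix $k$. If $\chi_j>\lambda\chi_{j-1}$ for all $1\le j\le k$, then $\chi_k\ge\lambda^k$.

Otherwise $\chi_j\le\lambda\chi_{j-1}$ for some $j\le k$. The function $\lambda\dim X-\dim\Gamma^{[j]}X$ is then nonnegative at $X=M_{j-1}$, so it has a nonzero maximizer $Y_{j-1}$. Define $Y_l=\Gamma^{[l]}Y_{l-1}$ for $l\ge j$. By Eq. (2.1), the tuple $Y_{j-1}\to Y_j$ is $\lambda$-surjective. Applying Lemma 2 to successive bonds gives

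$$\lambda\dim Y_{l+1}\le\dim Y_l,\qquad j\le l<N.$$

A nonzero vector has a nonzero contraction, so $Y_N\ne0$. Therefore $\chi_k\ge\dim Y_k\ge\lambda^{N-k}$. This proves Theorem 1(a). ∎

For Corollary 1, we have $\lambda\ge2$. Choose an even $L$ with $2^{L/2}>\chi$. The unit vectors on $L$ sites with $\chi_{L/2}\le\chi$ form a compact set that contains no ground state. Their energy is thus at least some $e>0$. Now take an MPS of bond dimension $\chi$ and a window of $L$ sites. Measuring all other sites in the computational basis expresses the reduced state of the window as a mixture of such vectors. Disjoint windows give total energy at least $e\lfloor N/L\rfloor$. ∎

## 5. An Interaction Without Bottlenecks

Let $\mathcal C\subseteq(\mathbb C^p)^K$ be a subspace, viewed as a code with $K$ blocks of size $p$. A *matrix word* of $\mathcal C$ is a family of maps $B_e:M\to M'\otimes\mathbb C^p$, one for each block $e$, such that

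$$\big((\varphi\otimes I)B_ev\big)_e\in\mathcal C\qquad\text{for all }v\in M,\ \varphi\in M'^*.$$

Its *weight* is $\operatorname{wt}(B)=\sum_e\operatorname{rank}B_e$. The number $\nu_\lambda(B)$ refers to the tuple of its $Kp$ components $M\to M'$.

Let $X_e\subseteq M^*$ be the row space of $B_e$, and let $Y_e\subseteq M'\otimes\mathbb C^p$ be its image. The following two operations produce new matrix words.

- Restricting to $Z^\perp$, for $Z\subseteq M^*$, lowers the weight by exactly $\sum_e\dim(X_e\cap Z)$.
- Dividing by $Z\subseteq M'$ lowers the weight by exactly $\sum_e\dim(Y_e\cap(Z\otimes\mathbb C^p))$.

### 5.1 The inner code

**Lemma 4.** *Fix $0<\gamma<1$. For all large $\ell$, with $D=2^\ell$, there is a code $\mathcal C_0\subseteq\mathbb C^D$, with block size one and codimension at most $D/6$, whose matrix words satisfy*

$$\operatorname{wt}(B)\ge D^{1-\gamma}\,\nu(B).$$

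*Proof.* For each integer $0\le k\le(1-\gamma)\ell$, take the extractor of Fact C. Put $\tau=2^{k+2-u}=\ell^{O(1)}$, and choose a prime $q$ between $16\tau\ell$ and $32\tau\ell$. Regard $x\in\{0,1\}^\ell$ as a polynomial of degree less than $\ell$ over $\mathbb F_q$. Each seed $s$ and point $y\in\mathbb F_q$ partition $\{0,1\}^\ell$ into *cells*, according to the value of $(\mathrm{Ext}(x,s),x(y))$.

Define $\mathcal C_0$ by requiring that the coordinates in every cell sum to zero, for all $k$, $s$ and $y$. The number of equations is at most

$$\sum_k2^{O(\log^3\ell)}\,2^uq^2\le D^{1-\gamma+o(1)}\le D/6.$$

Suppose some matrix word violates the bound. Among the words with $\nu>0$ obtained from it by restrictions and quotients, choose one that minimizes $\Delta=\operatorname{wt}/\nu$. By Fact A we may take it to consist of $m\times m$ matrices with $\nu=m$. Its weight is $W=\Delta m$. We have $1\le\Delta<D^{1-\gamma}$, since $\nu$ never exceeds the weight. Put $k=\lfloor\log_2\Delta\rfloor$.

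Dividing by $Z$ leaves $\nu\ge m-\dim Z$. Minimality therefore gives $\sum_x\dim(Y_x\cap Z)\le\Delta\dim Z$ for all $Z$. By Lemma 1 we may assume that the projectors onto the $Y_x$ satisfy $S=\sum_x\Pi_x\le2\Delta I$. In particular, $2^{-u}S\le\tau I$.

For a seed $s$, let $S_z$ be the sum of the $\Pi_x$ with $\mathrm{Ext}(x,s)=z$. Let $Q_z$ be the spectral projector of $S_z$ onto $[0,2\tau]$. Then

$$\operatorname{Tr}(I-Q_z)S_z\le2\operatorname{Tr}(I-Q_z)(S_z-\tau I)\le2\|S_z-2^{-u}S\|_1.$$

By Eq. (2.2),

$$\mathbb E_s\sum_z\operatorname{Tr}Q_zS_z\ge(1-4/\ell)W.\tag{5.1}$$

For a cell $\sigma$ with extractor value $z$, put $T_\sigma=\sum_{x\in\sigma}Q_z\Pi_xQ_z$. Two distinct polynomials agree at a random $y$ with probability at most $\ell/q$. Summing over the cells with value $z$, and separating the diagonal terms, we get

$$\mathbb E_y\sum_\sigma\operatorname{Tr}T_\sigma^2\le\operatorname{Tr}Q_zS_z+\frac\ell q\operatorname{Tr}(Q_zS_z)^2\le\frac98\operatorname{Tr}Q_zS_z.$$

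Every $T\ge0$ has rank at least $2\operatorname{Tr}T-\operatorname{Tr}T^2$. Together with Eq. (5.1), this gives

$$\mathbb E_{s,y}\sum_\sigma\dim\sum_{x\in\sigma}Y_x\ge\frac78\Big(1-\frac4\ell\Big)W>\frac W2.\tag{5.2}$$

The transposed word is also minimal, with the same $\Delta$. So Eq. (5.2) holds for the row spaces $X_x$ as well.

Finally, factor $B_x=E_xF_x$ through a space of dimension $\operatorname{rank}B_x$. On each cell $\sum_{x\in\sigma}E_xF_x=0$, so the block row $(E_x)$ annihilates the block column $(F_x)$. Sylvester's inequality gives

$$\dim\sum_{x\in\sigma}Y_x+\dim\sum_{x\in\sigma}X_x\le\sum_{x\in\sigma}\operatorname{rank}B_x.$$

Over the cells of any one partition, the right side sums to $W$. This contradicts Eq. (5.2) and its transpose. ∎

### 5.2 Codes with large blocks

**Lemma 5.** *There are absolute constants $D$, a perfect square greater than one, and $0<c_0<1$ with the following property. Let $n$ be a perfect square, let $p$ be odd, and put $K=Dn$. Then some code $\mathcal C\subseteq(\mathbb C^p)^K$ of dimension at least $Kp/2$ satisfies*

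$$\operatorname{wt}(B)\ge c_0K\,\nu_\lambda(B)$$

*for every matrix word $B$ and every $1\le\lambda\le p$.*

*Proof.* We fix the constants first. Choose $\gamma\in(0,1)$ with $2^{18\gamma}\mu_0^2<1$. For an integer $t$, put

$$D=2^{18t},\qquad\mu=\mu_0^t,\qquad\theta=D^{-\gamma}/10,\qquad\tau=\theta D.$$

Then $\mu^2/\theta\to0$ as $t\to\infty$. Take $t$ large, so that Lemma 4 applies, and then $c_0$ small, so that

$$\frac1\theta\Big(\frac{2c_0}\theta+\mu^2\Big)\le\frac1{625}.\tag{5.3}$$

Write $\Delta=c_0K$.

*The code.* Let $\Xi$ be the set of pairs consisting of a word of length $t$ in the permutations of Fact D and a word of length $t$ in its unitaries. Each $\xi\in\Xi$ gives a permutation $\pi_\xi$ of $[n]$ and a unitary $U_\xi$ on $\mathbb C^p$. Since $|\Xi|^3=D$, we may index the coordinates of $\mathcal C_0$ by triples $x=(\xi_1,\xi_2,\xi_3)$.

The blocks are the pairs $e=(x,v)\in\Xi^3\times[n]$. For $j=1,2,3$, put $f_j(e)=\pi_{\xi_j}(v)$ and $U_{e,j}=U_{\xi_j}$. Each fiber of $f_j$ contains exactly one block for each $x$. Let $\mathcal C$ consist of the vectors $(a_e)$ with

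$$(U_{e,j}a_e)_{e\in f_j^{-1}(v)}\in\mathcal C_0\otimes\mathbb C^p\qquad\text{for all }j\text{ and }v.$$

Its codimension is at most $3np\cdot D/6=Kp/2$.

*A mixing estimate.* Let $\mathcal H$ be a Hilbert space, and let $\Pi_e$ be projectors on $\mathcal H\otimes\mathbb C^p$ with

$$\sum_e\operatorname{Tr}\Pi_e=W,\qquad\sum_e\operatorname{Tr}_p\Pi_e\le2\Delta p\,I.\tag{5.4}$$

Put $S_j(v)=\sum_{f_j(e)=v}U_{e,j}\Pi_eU_{e,j}^\dagger$, where the unitaries act on $\mathbb C^p$. Let $Q_j(v)$ be the spectral projector of $S_j(v)$ onto $(\tau,\infty)$. We claim that

$$\eta:=\sum_{j,v}\operatorname{Tr}S_j(v)Q_j(v)\le\tfrac65W.\tag{5.5}$$

Give operator-valued functions on $[n]$ the norm $\|G\|^2=\sum_v\operatorname{Tr}G(v)^\dagger G(v)$. Define

$$(\mathcal TG)(v)=\mathbb E_\xi\,U_\xi^\dagger G(\pi_\xi v)U_\xi,\qquad(\mathcal EG)(v)=\frac1{np}\sum_{v'}\operatorname{Tr}_pG(v')\otimes I.$$

The map $\mathcal E$ is an orthogonal projector. The map $\mathcal T$ is the tensor product of the $t$-th powers of the two expanders with the identity on operators on $\mathcal H$. Hence $\|\mathcal TG\|^2\le\|\mathcal EG\|^2+\mu^2\|G\|^2$.

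Since $Q_j\le S_j/\tau$, Eq. (5.4) gives $\|Q_j\|^2\le W/\tau$ and $\mathcal EQ_j\le(2c_0/\theta)I$. It follows that

$$\|\mathcal EQ_j\|^2=\langle Q_j,\mathcal EQ_j\rangle\le\frac{2c_0}\theta\cdot\frac W\tau.$$

By Eq. (5.3), $D\|\mathcal TQ_j\|^2\le W/625$.

Put $Q_{e,j}=U_{e,j}^\dagger Q_j(f_j(e))U_{e,j}$. For $j\ne j'$, the labels $\xi_j$ and $\xi_{j'}$ vary independently. Therefore

$$\sum_e\|Q_{e,j}Q_{e,j'}\|_2^2=\sum_e\operatorname{Tr}Q_{e,j}Q_{e,j'}=D\langle\mathcal TQ_j,\mathcal TQ_{j'}\rangle\le\frac W{625}.$$

Let $Q_e=\sum_jQ_{e,j}$, so that $\eta=\sum_e\operatorname{Tr}\Pi_eQ_e$. We apply the Cauchy–Schwarz inequality to this sum, and then to each of the six cross terms in $Q_e^2$:

$$\eta^2\le W\sum_e\operatorname{Tr}\Pi_eQ_e^2\le W\Big(\eta+\frac6{25}W\Big).$$

This proves Eq. (5.5). The estimate holds equally with $p=1$ and the unitaries omitted.

*The distance.* Suppose $W=\operatorname{wt}(B)<\Delta\,\nu_\lambda(B)$, with $\dim M+\dim M'$ as small as possible. Then $\nu_\lambda(B)>0$, so $W>0$. Proper restrictions and quotients of $B$ satisfy the desired bound. Therefore

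$$\sum_e\dim(X_e\cap Z)\le\Delta\dim Z\qquad\text{for }Z\subseteq M^*,$$

$$\sum_e\dim(Y_e\cap(Z\otimes\mathbb C^p))\le\Delta\lambda\dim Z\qquad\text{for }Z\subseteq M'.$$

By Lemma 1 and $\lambda\le p$, there is an inner product on $M'$ for which the projectors onto the $Y_e$ satisfy Eq. (5.4). Likewise, there is an inner product on $M^*$ for which the projectors onto the $X_e$ satisfy it with $p=1$.

For each $j$ and $v$, the maps $U_{e,j}B_e$ with $f_j(e)=v$ form a matrix word of $\mathcal C_0$, with target space $M'\otimes\mathbb C^p$. By the definition of $\nu$, there are subspaces $X_{j,v}\subseteq M^*$ and $Y_{j,v}\subseteq M'\otimes\mathbb C^p$ such that all these maps send $X_{j,v}^\perp$ into $Y_{j,v}$, and whose dimensions sum to the noncommutative rank of this word. Lemma 4 gives, for each $j$,

$$\sum_v(\dim X_{j,v}+\dim Y_{j,v})\le\frac W{D^{1-\gamma}}=\frac W{10\tau}.\tag{5.6}$$

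If $f_j(e)=v$, then restricting $B_e$ to $X_{j,v}^\perp$ shows that

$$\operatorname{rank}B_e\le\dim(X_e\cap X_{j,v})+\dim(U_{e,j}Y_e\cap Y_{j,v}).\tag{5.7}$$

The dimension of an intersection is at most the trace of the product of the two projectors. Also $S_j\le\tau I+S_jQ_j$. Hence

$$\sum_{f_j(e)=v}\dim(U_{e,j}Y_e\cap Y_{j,v})\le\tau\dim Y_{j,v}+\operatorname{Tr}S_j(v)Q_j(v),$$

and the same holds for the row spaces. Now sum Eq. (5.7) over $e$ and $j$, and use Eqs. (5.5) and (5.6):

$$3W\le\frac3{10}W+2\cdot\frac65W=\frac{27}{10}W.$$

This contradicts $W>0$. ∎

### 5.3 Proof of Theorem 3

**Lemma 6.** *For $1\le\lambda\le d$ there is a finite family of subspaces $V_e\subseteq\mathbb C^d$, with $\sum_e(\dim V_e)^2\le C_0\lambda d$ and $C_0$ absolute, such that every $\lambda$-injective $d$-tuple $B:M\to M'$ satisfies*

$$\mathbb E_e\dim\bigcap_{u\in V_e}\ker B(u)\le\frac13\dim M.$$

*Proof.* Let $p$ be the least odd integer with $p\ge\lambda$, and let $n=\lceil\sqrt{d/p}\,\rceil^2$. Then $p\le3\lambda$ and $d\le np\le8d$. Take the code of Lemma 5 and a linear injection $\mathbb C^d\to\mathcal C$. Its blocks are $p\times d$ matrices $J_e$.

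Choose an absolute integer $t'$ with $(2/c_0)^2\mu_0^{2t'}\le1/3$. Since $K=Dn$ is a perfect square, Fact D gives an expander on the set of blocks. Let $\mathcal N(e)$ be the multiset of the $8^{t'}$ endpoints of walks of length $t'$ from $e$. Let $V_e$ be spanned by the rows of the $J_{e'}$ with $e'\in\mathcal N(e)$. Then

$$\sum_e(\dim V_e)^2\le64^{t'}Dnp^2\le24\cdot64^{t'}D\,\lambda d=:C_0\lambda d.$$

Regard $B$ as a map $M\to M'\otimes\mathbb C^d$. The maps $B_e=(I\otimes J_e)B$ form a matrix word whose components span the same space as $B_1,\dots,B_d$. Its restriction to any $Z\subseteq M$ therefore has $\nu_\lambda=\dim Z$. Lemma 5 gives

$$\sum_e\dim(\ker B_e\cap Z)\le(1-c_0)K\dim Z.$$

By Lemma 1 we may assume that the projectors $\Pi_e$ onto $\ker B_e$ have average $\overline\Pi\le(1-c_0/2)I$.

Let $G_e$ be the average of $\Pi_{e'}$ over $\mathcal N(e)$. It acts as the identity on the common kernel of the $B(u)$ with $u\in V_e$. The compression of $G_e-\overline\Pi$ to this kernel is thus at least $(c_0/2)I$. So the kernel has dimension at most $(2/c_0)^2\|G_e-\overline\Pi\|_2^2$. By expansion,

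$$\mathbb E_e\|G_e-\overline\Pi\|_2^2\le\mu_0^{2t'}\dim M,$$

and the lemma follows. ∎

To prove Theorem 3, take

$$R_0=\sum_eV_e\otimes V_e.$$

Its dimension is at most $C_0\lambda d$. Suppose $(A,B)$ is a $\lambda$-bottleneck of $R_0$. Then $B(u')A(u)=0$ whenever $u,u'\in V_e$, so

$$\sum_{u\in V_e}\operatorname{im}A(u)\subseteq\bigcap_{u\in V_e}\ker B(u).$$

By Lemma 6 for $B$, the right side has average dimension at most $\frac13\dim M_1$. By Lemma 6 for the transpose of $A$, the left side has average dimension at least $\frac23\dim M_1$. Hence $M_1=0$, a contradiction. ∎

## 6. Summary and Open Problems

The range $d\le r\le d^2/4$ contains at least two regimes when $d$ is large. Up to $r=(5d-9)/4$, some ground state is a product of small clusters. From $r=Cd$ on, every ground state has exponentially large Schmidt rank, and the least growth rate per site is of order $r/d$. Three questions remain.

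1. Is there a single threshold between the two regimes, and what is its ratio to $d$?
2. What happens for small $d$? The cases $d=4,5,6$ simulated in [2] are covered by neither theorem.
3. How fast does the best energy per site at bond dimension $\chi$ tend to zero? Corollary 1 uses compactness and gives no rate.

## Appendix: Proof of Lemma 1

Identify $M$ with $\mathbb C^a$. Let the columns of $E_e$ be a basis of $Y_e$. For positive definite $Q$ on $M$, put

$$\Phi(Q)=\sum_e\log\det\big(E_e^\dagger(Q\otimes I)E_e\big)-\Delta'\log\det Q+\operatorname{Tr}Q.$$

We show that $\Phi$ attains its minimum. Write $Q=O\operatorname{diag}(\exp\alpha_i)O^\dagger$, with $O$ unitary and $\alpha_1\ge\dots\ge\alpha_a$. Put $\alpha^\pm=\max(\pm\alpha,0)$.

The rows of $(O^\dagger\otimes I)E_e$ fall into $a$ groups of size $p$. Choose a basis of the rows greedily, in increasing order of the group. Let $n_i$ be the number of rows chosen from group $i$, summed over $e$. If $Z_k$ is spanned by the last $a-k$ columns of $O$, then

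$$\sum_{i>k}n_i=\sum_e\dim(Y_e\cap(Z_k\otimes\mathbb C^p))\le\Delta(a-k).$$

Since $\alpha_i^-$ is nondecreasing in $i$, summation by parts gives $\sum_in_i\alpha_i\ge-\Delta\sum_i\alpha_i^-$.

Expand each determinant by the Cauchy–Binet formula and keep only the term of the chosen rows. We obtain

$$\Phi(Q)\ge\sum_i\left[(\Delta'-\Delta)\alpha_i^-+\exp\alpha_i-\Delta'\alpha_i^+\right]-b,$$

where $b$ depends only on the chosen minors. These minors stay bounded away from zero in a neighborhood of $O$. By compactness of the unitary group, one value of $b$ serves for all $O$. The right side tends to infinity with $\max_i|\alpha_i|$, so $\Phi$ has a minimizer $Q$.

Let $\Pi_e$ be the orthogonal projector onto $(Q^{1/2}\otimes I)Y_e$. For each Hermitian $G$, differentiate $\Phi(Q^{1/2}(I+\epsilon G)Q^{1/2})$ at $\epsilon=0$. This gives

$$\sum_e\operatorname{Tr}_p\Pi_e=\Delta'I-Q\le\Delta'I.$$

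The required inner product is $\langle\,\cdot\,,Q\,\cdot\,\rangle$. ∎
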